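# Parabolic boundary control with nonsmooth integral costs: the maximum principle and the value function away from constant states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Neumann boundary control of a scalar parabolic equation, with integral costs whose integrands need not be differentiable. The control integrand is strictly convex and coercive, and may include pointwise constraints. Suppose first that the equation is linear and the state integrands are convex with at most quadratic growth. We prove that, before the final time, the value function is continuously differentiable in the state at every nonconstant state. It solves the Hamilton–Jacobi–Bellman equation classically at all such states in $H^1$. For $y_s=\Delta y+c^2y$, $c\neq0$, and a control integrand without a corner at the origin, the only possible singular state is $0$. This state can be singular, and the gradient can fail to be Hölder continuous on every open set. For equations with a merely Lipschitz nonlinearity, and nonconvex state integrands whose derivatives grow at most linearly, we prove a maximum principle that involves only ordinary derivatives of these functions, except at times when the state is constant. We also characterize the optimal controls by a feedback law. The proofs apply unique continuation to both the state and the costate.

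AMS Subject Classifications: 49K20, 49L20, 49N35, 35B60.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a smooth bounded domain, $\Gamma$ an open part of its boundary, and $\mathcal L=\operatorname{div}(a\nabla)$ an elliptic operator with conormal derivative $\partial_\nu$. The state equation is

$$
\begin{cases}
y_s=\mathcal Ly+f(y)&\text{in }(t,T)\times\Omega,\\
\partial_\nu y=\chi_\Gamma u&\text{on }(t,T)\times\partial\Omega,\\
y(t)=x\in L^2(\Omega).
\end{cases}\tag{1}
$$

The cost of a control $u\in L^2((t,T)\times\Gamma)$ is

$$
J(t,x,u)=\int_t^T\Big[\int_\Omega g_0(y)+\int_\Gamma h_0(u)\Big]ds+\int_\Omega\psi_0(y(T)).\tag{2}
$$

The value function $W(t,x)=\inf_uJ(t,x,u)$ formally satisfies the Hamilton–Jacobi–Bellman (HJB) equation

$$
W_t+\int_\Omega\big[-a\nabla x\cdot\nabla W_x+f(x)W_x+g_0(x)\big]-\int_\Gamma h_0^*(-W_x)=0,\qquad W(T,x)=\int_\Omega\psi_0(x).\tag{3}
$$

Faggian [13, 14] studied abstract linear boundary-control problems with nondifferentiable convex costs. Her model problem is (1)–(2) with $\mathcal L=\Delta$ and $f(y)=c^2y$. She obtained a maximum principle with a multivalued adjoint equation, and an integral version of (3) that holds for some measurable selection of subgradients. As she observes in [13], the classical verification method requires a value function that is regular in the state.

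There is no evident source of such regularity. The equation has no noise, and the control acts only on the boundary. For $g_0(r)=|r|$, the running cost is nondifferentiable on a dense subset of $L^2(\Omega)$.

Our main result, Theorem 8.4, is that $W$ is regular nevertheless. Throughout, $h_0$ is strictly convex and grows at least quadratically. It may have corners and may take the value $+\infty$.

> *Let $f$ be affine, and let $g_0,\psi_0\ge0$ be convex with at most quadratic growth. For $t<T$, the function $W(t,\cdot)$ is Fréchet differentiable at every nonconstant $x\in L^2(\Omega)$. The gradient is continuous in $(t,x)$ with values in $H^1(\Omega)$. If also $x\in H^1(\Omega)$, then (3) holds classically.*

In Faggian's model, if $h_0$ has no corner at $0$, the only exceptional state is $x=0$. Section 10 shows that this exception is real and that continuity of the gradient cannot be improved to Hölder continuity.

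Much of the argument does not use convexity in the state. Let $f$ be any Lipschitz function, and let $g_0,\psi_0\ge0$ be locally Lipschitz with derivatives of at most linear growth. We prove the following.

- The maximum principle holds with the ordinary derivatives $f'(y)$ and $g_0'(y)$ whenever the state is not a constant equilibrium. The final condition is $\psi_0'(y(T))$ unless $y(T)$ is constant (Theorem 7.2). This covers data whose Clarke gradient is a nontrivial interval at every point.
- Suppose that $f$ is affine or that the corners of $h_0$ have countable closure. At a nonconstant state, $W(t,\cdot)$ is then, to first order, a minimum of linear functions, one for each optimal control (Theorem 8.2). In particular, it is differentiable there if the optimal control is unique.
- A control is optimal if and only if it obeys the feedback law defined by $W$. In the convex case the feedback is single-valued and continuous at all states, and the closed-loop equation has a unique solution (Theorem 9.1).

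There are two main steps. First, no control acts inside $\Omega$, so unique continuation prevents a nonconstant state from having a critical set of positive measure. Such a state almost never takes a value at which the data are nondifferentiable.

This is not enough, because a trajectory may reach a constant state and stay there. The adjoint equation is then multivalued, and the ambiguity propagates to earlier times. The second step removes it. Unique continuation from $\Gamma$ shows that two costates with different initial values force the control to be independent of time until a constant state is reached. This is impossible unless the initial state is constant.

**Earlier work.** Regular solutions of HJB equations for convex problems go back to Barbu and Da Prato [3]. See [15] for boundary control and [10] for stochastic problems. Differentiability of the value function of semilinear parabolic problems is studied by Cannarsa and Frankowska [5], Kunisch and Priyasad [19], and Domínguez Corella, Jork and Volkwein [11]. These regularity results assume smooth or semiconcave state costs and smooth dynamics. For such data, the connection between differentiability of $W$ and the costates of optimal controls is classical. Viscosity solutions for Neumann control are treated in [6].

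For nonsmooth equations, regularization gives optimality systems containing generalized gradients (Barbu [2]). Meyer and Susu [21] obtain the sharper strong stationarity conditions when the controls are dense among the right-hand sides, which excludes boundary control.

For an elliptic equation containing $\max(0,y)$, Christof, Clason, Meyer and Walther [7] show that the control-to-state map is Gâteaux differentiable exactly when $\{y=0\}$ is null. Nhu and Son [22] treat elliptic problems with distributed and boundary controls under a constraint qualification. The closest antecedent of our first step is due to Christof and Kowalczyk [8], who obtain differentiability in an elliptic identification problem by assuming that a fixed source has null level sets. To our knowledge, Theorems 7.2, 7.5 and 8.4 are new.

The unique continuation theorem we use is from [1, 12, 16]. Blow-up to caloric polynomials is a standard tool in the study of nodal sets [18]. The penalized approximating problems follow [2, 4, 13].

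Sections 2 and 3 contain the preliminaries and the assumptions. Section 4 proves existence of optimal controls, and Section 5 studies critical points of trajectories. Sections 6 and 7 treat the approximating problem and the maximum principle. Sections 8 and 9 concern the value function and the feedback, and Section 10 gives the counterexamples.

## 2. Notation and preliminary results

We use the following notation.

- $\langle\cdot,\cdot\rangle$ denotes a scalar product or a duality pairing. Constants $C$ may change from line to line.
- If $\varphi:\mathbb R\to\mathbb R$ is locally Lipschitz, $\varphi'$ is a locally bounded Borel version of its derivative. We write $\partial^\varepsilon\varphi(r)$ for the closed interval between the essential infimum and supremum of $\varphi'$ on $(r-\varepsilon,r+\varepsilon)$. The Clarke gradient is $\partial\varphi(r)=\bigcap_{\varepsilon>0}\partial^\varepsilon\varphi(r)$. For convex functions, $\partial$ is the usual subdifferential.
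- Let $\Phi$ be locally Lipschitz on a Hilbert space. We write $\zeta\in\partial_P\Phi(z)$ if, for some $\kappa\ge0$, the function $\Phi-\langle\zeta,\cdot\rangle+\kappa|\cdot-z|^2$ has a local minimum at $z$. The set $\partial_L\Phi(z)$ consists of the weak limits of sequences $\zeta_n\in\partial_P\Phi(z_n)$ with $z_n\to z$.

The set $\partial_L\Phi(z)$ is nonempty, and its closed convex hull is the Clarke gradient. For convex $\Phi$ it is the subdifferential. Lebourg's mean value theorem therefore gives, for $O$ open and convex and $z_1,z_2\in O$,

$$
\Phi(z_1)-\Phi(z_2)\le\sup\{\langle\zeta,z_1-z_2\rangle:\ z\in O,\ \zeta\in\partial_P\Phi(z)\}.\tag{4}
$$

See [9, Chapters 1 and 2]. In particular, suppose that every sequence $\zeta_n\in\partial_P\Phi(z_n)$ with $z_n\to z$ converges strongly to $\zeta$. Then $\Phi$ is Fréchet differentiable at $z$ with gradient $\zeta$.

**Lemma 2.1.** *Let $D\subset\mathbb R^m$ be open, let $z_n\to z$ in $C^1_{loc}(D)$, and put $D_0=\{\nabla z\ne0\}$. Let $\varphi_n,\varphi$ be locally bounded Borel functions with $\varphi_n\to\varphi$ in $L^1_{loc}(\mathbb R)$. Then $\varphi_n(z_n)\to\varphi(z)$ in $L^1_{loc}(D_0)$. Changing $\varphi$ on a null set changes $\varphi(z)|_{D_0}$ only on a null set.*

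**Proof.** Each point of $D_0$ is the center of a small cube $I$ on which one fixed partial derivative of $z$, and of $z_n$ for large $n$, stays away from zero. Changing variables in that direction gives $C,R$ such that

$$
\int_I|\eta(z_n)|+\int_I|\eta(z)|\le C\|\eta\|_{L^1(-R,R)}
$$

for every Borel function $\eta$. This proves the last assertion. If $\tilde\varphi$ is continuous, then $\tilde\varphi(z_n)\to\tilde\varphi(z)$ uniformly on $I$. Hence

$$
\limsup_n\int_I|\varphi_n(z_n)-\varphi(z)|\le2C\|\varphi-\tilde\varphi\|_{L^1(-R,R)},
$$

and the right-hand side can be made arbitrarily small. □

**Proposition 2.2** (Strong unique continuation). *Let $D\subset\mathbb R^d$ be open and connected, and let $a$ be smooth, symmetric and uniformly elliptic on $D$. Let $w$ be a weak solution of $w_s-\operatorname{div}(a\nabla w)=bw$ in $(s_1,s_2)\times D$, with $b$ bounded. If $s_0\in(s_1,s_2)$ and $w(s_0,\cdot)$ vanishes to infinite order at a point of $D$, then $w(s_0,\cdot)=0$ in $D$.*

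See [1, 16]. The statement also follows from [12, Theorems 1 and 2], applied along a chain of balls.

## 3. Setting of the problem and an example

The following four assumptions are in force throughout.

**(H0)** $\Omega\subset\mathbb R^d$ is bounded, open and connected, with $C^\infty$ boundary. The set $\Gamma\subset\partial\Omega$ is nonempty and relatively open. The matrix $a\in C^\infty(\overline\Omega)$ is symmetric and positive definite.

**(H1)** $f:\mathbb R\to\mathbb R$ is Lipschitz, with constant $L$.

**(H2)** $g_0,\psi_0:\mathbb R\to[0,\infty)$ are locally Lipschitz, and $|g_0'(r)|+|\psi_0'(r)|\le C(1+|r|)$.

**(H3)** $h_0:\mathbb R\to[0,+\infty]$ is proper, lower semicontinuous, convex, and strictly convex on its domain. Moreover $h_0(v)\ge c_1v^2-c_2$ with $c_1>0$.

Let $N$ be the set of *corners* of $h_0$, that is, the points at which $\partial h_0$ has more than one element. This set is countable. Two theorems use one further assumption.

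**(H4)** Either $f$ is affine, or $\overline N$ is countable.

The *convex case* is the case in which $f$ is affine and $g_0,\psi_0$ are convex. There (H4) is automatic.

We identify real numbers with constant functions on $\Omega$, and define

$$
\mathcal E=\{k\in\mathbb R:f(k)=0\},\qquad
\mathcal S=\begin{cases}\mathcal E&\text{if }0\notin N,\\ \mathbb R&\text{if }0\in N.\end{cases}
$$

Thus $\mathcal E$ is the set of constant equilibria, and $\mathcal S$ will be the exceptional set.

Put $H=L^2(\Omega)$, $V=H^1(\Omega)$ and $U=L^2(\Gamma)$. Define $A:V\to V'$ and $B:U\to V'$ by

$$
\langle Ax,\varphi\rangle=-\int_\Omega a\nabla x\cdot\nabla\varphi,\qquad\langle Bv,\varphi\rangle=\int_\Gamma v\varphi.
$$

Then $B^*$ is the trace on $\Gamma$. The part of $A$ in $H$, with domain $D(A)$, is self-adjoint and nonpositive and has compact resolvent. With $\Lambda=I-A$ we have $V=D(\Lambda^{1/2})$.

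Fix $\gamma=1/3$. The trace theorem gives $|B^*\varphi|_U\le C|\Lambda^\gamma\varphi|_H$. Hence, for $\theta\ge0$ and $0<s\le T$,

$$
\|\Lambda^\theta e^{sA}\|_{L(H)}\le C_\theta s^{-\theta},\qquad\|\Lambda^\theta e^{sA}B\|_{L(U,H)}\le C_\theta s^{-\theta-\gamma}.\tag{5}
$$

Equation (1) has a unique weak solution, which satisfies

$$
y(s)=e^{(s-t)A}x+\int_t^se^{(s-\sigma)A}[f(y(\sigma))+Bu(\sigma)]\,d\sigma.\tag{6}
$$

By the energy estimate, $(x,u)\mapsto y$ is Lipschitz from $Z:=H\times L^2(t,T;U)$ into

$$
C([t,T];H)\cap L^2(t,T;V)\cap H^1(t,T;V').
$$

Write $g(x)=\int_\Omega g_0(x)$, $\phi_0(x)=\int_\Omega\psi_0(x)$ and $h(v)=\int_\Gamma h_0(v)$. The functions $g$ and $\phi_0$ are Lipschitz on bounded subsets of $H$. We split $J=G+K$, where

$$
G(t,x,u)=\int_t^Tg(y)\,ds+\phi_0(y(T)),\qquad K(u)=\int_t^Th(u)\,ds.
$$

By (H3), $\mathcal H_0:=h_0^*$ is of class $C^1$, and $\mathcal H_0'$ has at most linear growth. Also, $v=\mathcal H_0'(z)$ if and only if $z\in\partial h_0(v)$. For $z\in U$, put $\mathcal H(z)=\int_\Gamma\mathcal H_0(z)$ and $\mathcal H'(z)=\mathcal H_0'\circ z$. Then

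$$
h(\mathcal H'(z))=\langle z,\mathcal H'(z)\rangle-\mathcal H(z).\tag{7}
$$

Thus $\mathcal H'$ and $h\circ\mathcal H'$ are continuous on $U$ and bounded on bounded sets.

**Lemma 3.1.** *Let $w\in C([s_1,s_2];H)$ be a mild solution of $w'=Aw+bw$, where $b$ is a bounded function. Suppose that $w(s_2)=0$, or that the trace of $w$ vanishes on a nonempty open subset of $(s_1,s_2)\times\Gamma$. Then $w\equiv0$.*

**Proof.** The first case is the classical backward uniqueness theorem [17].

In the second case, the trace vanishes on $I\times(D\cap\partial\Omega)$ for an interval $I$ and a small ball $D$ centered on $\Gamma$. Extend $a$ smoothly to $\Omega\cup D$, and extend $w$ by zero. Since its trace and conormal derivative vanish on this part of the boundary, the extension is a weak solution in $I\times(\Omega\cup D)$. Proposition 2.2 gives $w(s)=0$ for $s\in I$. Forward and backward uniqueness complete the proof. □

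We shall also apply the lemma with time reversed.

**The heat equation with Neumann control.** The example in [13, Section 3] has $a=I$, $\Gamma=\partial\Omega$ and $f(r)=c^2r$ with $c\ne0$. Therefore $\mathcal E=\{0\}$.

The requirement in [13] that $g$ and $\phi_0$ be bounded on bounded sets forces nonnegative convex integrands to grow at most quadratically, which gives (H2). For $h_0$ one may take $v^2/2$, possibly restricted to a closed interval with $0$ in its interior. Then $\mathcal S=\{0\}$. For $h_0(v)=v^2/2+|v|$, the set $\mathcal S$ is the line of constant functions.

## 4. Existence of optimal controls

Fix a number $v_0$ with $h_0(v_0)<\infty$. When initial times vary, we extend controls to $(0,T)$ by the value $v_0$.

**Lemma 4.1.** *Let $t_n\to t<T$, $x_n\rightharpoonup x$ in $H$, and $u_n\rightharpoonup u$ in $L^2(0,T;U)$. Let $f_n\to f$ uniformly, each $f_n$ having Lipschitz constant at most $L$. Then the corresponding states $y_n$ are uniformly bounded in $H$, and $y_n(s)\to y(s)$ in $H$ for every $s\in(t,T]$. Moreover $y_n\to y$, together with the first derivatives in $(s,\xi)$, uniformly on compact subsets of $(t,T]\times\Omega$.*

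**Proof.** Boundedness follows from (5), (6) and Gronwall's lemma.

Fix $s>t$. Compactness of the semigroup gives $e^{(s-t_n)A}x_n\to e^{(s-t)A}x$ in $H$. The control term in (6) converges weakly. By (5) it is bounded in $D(\Lambda^{1/12})$, so it also converges strongly in $H$. By Fatou's lemma, $e(s):=\limsup_n|y_n(s)-y(s)|_H$ satisfies $e(s)\le L\int_t^se$. Hence $e=0$.

In $\Omega$ we have $\partial_sy_n-\mathcal Ly_n=b_ny_n+f_n(0)$ with $|b_n|\le L$. Interior estimates [20] give local Hölder bounds for $y_n$, and hence for $f_n(y_n)$. Schauder estimates then give local bounds in $C^{1+\beta/2,\,2+\beta}$ for some $\beta>0$. The last assertion follows from the Arzelà–Ascoli theorem. □

**Theorem 4.2.** *An optimal control exists for every $(t,x)\in[0,T)\times H$, and it is unique in the convex case. Optimal controls are bounded in $L^2$ when $x$ is bounded. The function $W$ is continuous on $[0,T]\times H$ and locally Lipschitz in $x$. If $(t_n,x_n)\to(t,x)$ with $t<T$, every weak limit of corresponding optimal controls is optimal for $(t,x)$.*

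**Proof.** For bounded $x$, (H3) bounds all controls whose cost does not exceed that of $v_0$. By Lemma 4.1, $G$ is weakly sequentially continuous, while $K$ is weakly lower semicontinuous. This proves existence. In the convex case, $J(t,x,\cdot)$ is strictly convex on its domain. Since $G$ is Lipschitz in $x$ on bounded sets, so is $W$.

Let $u_n\rightharpoonup u$ be optimal for $(t_n,x_n)$, and let $v$ have finite cost for $(t,x)$. Then

$$
J(t,x,u)\le\liminf_nW(t_n,x_n)\le\limsup_nW(t_n,x_n)\le\lim_nJ(t_n,x_n,v)=J(t,x,v).
$$

This gives the optimality of $u$ and the continuity of $W$ for $t<T$.

Finally, let $(t_n,x_n)\to(T,x)$. By (5) and (6), $y_n(T)\to x$ for any bounded sequence of controls. Using optimal controls for the lower bound and $v_0$ for the upper bound, we obtain $W(t_n,x_n)\to\phi_0(x)$. □

We shall use Bellman's principle in the following form. A control is optimal if and only if

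$$
\Phi_u(s):=W(s,y(s))+\int_t^s[g(y)+h(u)]\,d\sigma\tag{8}
$$

is constant on $[t,T]$. In particular, an optimal control remains optimal if it is replaced after time $s$ by any optimal control for $(s,y(s))$.

## 5. Critical points of trajectories

In this section the control is arbitrary. For a trajectory $y$, define the open set

$$
Q_y=\{s\in(t,T):y(s)\notin\mathcal E\}\times\Omega.
$$

**Theorem 5.1.** *If $s_0\in(t,T]$ and $y(s_0)$ is not constant, then $\nabla_\xi y(s_0,\xi)\ne0$ for almost every $\xi\in\Omega$. Moreover, $(y_s,\nabla_\xi y)\ne0$ almost everywhere in $Q_y$.*

**Proof.** Continue $y$ beyond $T$ with zero control. Suppose that the critical set of $y(s_0,\cdot)$ has positive measure, and let $\xi_0\in\Omega$ be a density point of it. Solve

$$
k'=f(k),\qquad k(s_0)=y(s_0,\xi_0),
$$

and put $w=y-k$. Then $w_s-\mathcal Lw=bw$ with $|b|\le L$. Also $w(s_0,\xi_0)=0$ and $w(s_0,\cdot)\not\equiv0$.

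For $r\le r_0$, with $r_0$ small, set

$$
M(r)=\max\{|w(s,\xi)|:\ s_0-r^2\le s\le s_0,\ |\xi-\xi_0|\le r\}.
$$

By Proposition 2.2, there is an integer $m$ such that $r^{-m}M(r)$ is unbounded as $r\to0$. Let $r_j$ maximize this function on $[1/j,r_0]$. Then $r_j\to0$. Define

$$
w_j(\sigma,\eta)=\frac{w(s_0+r_j^2\sigma,\ \xi_0+r_j\eta)}{M(r_j)}.
$$

On the cylinders $C_R=[-R^2,0]\times\{|\eta|\le R\}$ we have

$$
\max_{C_1}|w_j|=1,\qquad\max_{C_R}|w_j|\le R^m\quad\text{for }1\le R\le r_0/r_j.
$$

The equation for $w_j$ has leading coefficients $a(\xi_0+r_j\eta)$ and a potential bounded by $Lr_j^2$. By interior $W^{2,1}_q$ estimates with $q>d+2$, a subsequence converges on every $C_R$, uniformly and with its spatial gradients, to a function $\Pi$. The limit satisfies

$$
\Pi_\sigma=\operatorname{div}(a(\xi_0)\nabla\Pi),\qquad\Pi(0,0)=0,\qquad\max_{C_1}|\Pi|=1,\qquad\max_{C_R}|\Pi|\le R^m\quad(R\ge1).
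$$

Interior derivative estimates on $C_R$, with $R\to\infty$, show that all derivatives of parabolic order greater than $m$ vanish. Thus $\Pi$ is a polynomial.

Since $\xi_0$ is a density point, every $\eta$ is a limit of points $\eta_j$ with $\nabla w_j(0,\eta_j)=0$. Therefore $\nabla\Pi(0,\cdot)=0$, and so $\Pi(0,\cdot)=0$. By the equation, all time derivatives of $\Pi$ vanish at $\sigma=0$. Hence $\Pi=0$, a contradiction.

If $y(s)$ is a constant $k\notin\mathcal E$, then $y_s(s,\cdot)=f(k)\ne0$. The second assertion now follows from Fubini's theorem. □

By Lemma 2.1, $f'(y)$ and $g_0'(y)$ are therefore well defined almost everywhere in $Q_y$. The same is true of $\psi_0'(y(T))$ in $\Omega$ when $y(T)$ is not constant.

The next consequence is independent of the cost.

**Proposition 5.2.** *If $y(s)\notin\mathcal E$ for almost every $s$, the solution map $Z\to C([t,T];H)$ is Fréchet differentiable at $(x,u)$. Its derivative in the direction $(\hat x,\hat u)$ is the solution of*

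$$
z'=Az+f'(y)z+B\hat u,\qquad z(t)=\hat x.
$$

*In particular, the map is differentiable everywhere if $f$ has no zeros.*

**Proof.** Let $(x_n,u_n)\to(x,u)$, at distances $\rho_n>0$. We have $f(y_n)-f(y)=b_n(y_n-y)$, where

$$
b_n=\int_0^1f'(y+\theta(y_n-y))\,d\theta.
$$

Apply Lemmas 4.1 and 2.1 for each $\theta$. By Theorem 5.1, the bounded sequence $b_n$ converges to $f'(y)$ in measure.

The functions $z_n=(y_n-y)/\rho_n$ are relatively compact in $L^2(t,T;H)$ by the Aubin–Lions lemma. Thus $(b_n-f'(y))z_n\to0$ in that space. The difference between $z_n$ and the linearized solution for the normalized increment solves the linearized equation with this source and zero data. It therefore tends to zero in $C([t,T];H)$. □

## 6. The approximating problem

**Definition 6.1.** An *adjoint state* of $(t,x,u)$ is a solution $p\in C([t,T];H)$ of

$$
p(s)=e^{(T-s)A}q_T+\int_s^Te^{(\sigma-s)A}[\alpha p+q](\sigma)\,d\sigma,\tag{9}
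$$

where the measurable functions $\alpha,q,q_T$ satisfy almost everywhere:

1. $\alpha\in\partial f(y)$, $q\in\partial g_0(y)$ and $q_T\in\partial\psi_0(y(T))$;
2. $\alpha=f'(y)$ and $q=g_0'(y)$ in $Q_y$;
3. $q_T=\psi_0'(y(T))$, if $y(T)$ is not constant.

By (H1), (H2) and Gronwall's lemma, $\alpha p+q$ is bounded in $L^\infty(t,T;H)$. Hence (5) and the equation $-p'=Ap+\alpha p+q$ give

$$
|\Lambda^\theta p(s)|_H\le C_\theta(T-s)^{-\theta}\quad(0\le\theta<1),\qquad|p'(s)|_{V'}\le C(T-s)^{-1/2}.\tag{10}
$$

The constants are uniform for bounded $(x,u)$. By interpolation, $p\in C([t,T);V)$. We extend $p$ to $[0,t]$ by the value $p(t)$.

For $0<\varepsilon\le1$, let $f^\varepsilon,g_0^\varepsilon,\psi_0^\varepsilon$ be the convolutions of the data with a nonnegative mollifier supported in $(-\varepsilon,\varepsilon)$. The index $\varepsilon=0$ denotes the original data. Assumptions (H1) and (H2) hold uniformly in $\varepsilon$, and

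$$
|f^\varepsilon-f|\le L\varepsilon,\qquad|g_0^\varepsilon(r)-g_0(r)|+|\psi_0^\varepsilon(r)-\psi_0(r)|\le C\varepsilon(1+|r|).\tag{11}
$$

For $\varepsilon>0$ the adjoint state is unique. The usual linearization shows that the corresponding functional $G^\varepsilon(t,\cdot)$ is Gâteaux differentiable on $Z$, with gradient $(p(t),B^*p)$.

**Lemma 6.2.** *Let $(t_n,x_n,u_n)$ be as in Lemma 4.1, and let $0\le\varepsilon_n\to0$. Let $p_n$ be adjoint states for the data with index $\varepsilon_n$. Then there are a subsequence and an adjoint state $p$ of $(t,x,u)$ such that*

$$
p_n\to p\ \text{ in }C([0,T'];V)\ \text{ for all }T'<T,\qquad B^*p_n\to B^*p\ \text{ in }L^2(0,T;U).
$$

**Proof.** The embedding $D(\Lambda^{3/4})\subset V$ is compact. Estimate (10), interpolation and the Arzelà–Ascoli theorem give the first convergence along a subsequence. Dominated convergence, using (10) with $\theta=0$ and $\theta=\gamma$, gives convergence of $p_n$ in $L^2(0,T;H)$ and of $B^*p_n$ in $L^2(0,T;U)$.

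Extend $\alpha_n$ and $q_n$ by zero. We may assume that $\alpha_n\to\alpha$ weakly star in $L^\infty$, and that $q_n\to q$ and $q_{T,n}\to q_T$ weakly in $L^2$. Then $\alpha_np_n\rightharpoonup\alpha p$, and (9) passes to the limit.

By Mazur's lemma, a weak limit lies almost everywhere between the pointwise lower and upper limits. Fix $\varepsilon>0$. At almost every point we have $\alpha_n\in\partial^\varepsilon f(y)$ for large $n$, since $y_n\to y$ pointwise. Hence $\alpha\in\partial f(y)$. The same argument applies to $q$ and $q_T$, and proves condition 1.

Let $I\subset(t,T)$ be a compact interval on which $y(s)\notin\mathcal E$. Since $\mathcal E$ is closed and $y_n\to y$ locally uniformly, $y_n(s)\notin\mathcal E$ on $I$ for large $n$. Thus, whether or not $\varepsilon_n=0$,

$$
\alpha_n=(f^{\varepsilon_n})'(y_n),\qquad q_n=(g_0^{\varepsilon_n})'(y_n)\qquad\text{a.e. in }I\times\Omega.
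$$

Lemmas 4.1 and 2.1, together with Theorem 5.1, identify the limits as $f'(y)$ and $g_0'(y)$. This is condition 2.

If $y(T)$ is not constant, neither is $y_n(T)$ for large $n$. The same three results, applied at time $T$, give condition 3. □

**Lemma 6.3.** *Let $\ell:Z\to(-\infty,+\infty]$ be convex and lower semicontinuous. Suppose that $\bar z=(x,u)$ is a local minimizer of $G(t,\cdot)+\ell$, with $\ell(\bar z)<\infty$. Then some adjoint state of $(t,x,u)$ satisfies*

$$
-(p(t),B^*p)\in\partial\ell(\bar z).
$$

**Proof.** Choose a closed ball centered at $\bar z$ on which $\bar z$ is a minimizer. On this ball, the function

$$
G^{1/n}(t,z)+\ell(z)+\tfrac12\|z-\bar z\|^2
$$

has a minimizer $z_n$ by Lemma 4.1. Suppose that $z_n\rightharpoonup\tilde z$ along a subsequence. Comparing $z_n$ with $\bar z$, and using Lemma 4.1 and (11), we get

$$
G(t,\tilde z)+\ell(\tilde z)+\tfrac12\limsup_n\|z_n-\bar z\|^2\le G(t,\bar z)+\ell(\bar z).
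$$

Hence $z_n\to\bar z$ strongly. For large $n$ the point $z_n$ is interior to the ball, so

$$
-(p_n(t),B^*p_n)-(z_n-\bar z)\in\partial\ell(z_n).
$$

Now apply Lemma 6.2 and the closedness of the graph of $\partial\ell$. □

## 7. The maximum principle

**Definition 7.1.** A *costate* of $u$ is an adjoint state of $(t,x,u)$ such that

$$
u(s)=\mathcal H'(-B^*p(s))\quad\text{for a.e. }s\in(t,T).\tag{12}
$$

Condition (12) is equivalent to $-B^*p\in\partial K(u)$. A control with a costate has a representative in $C([t,T);U)$, and we always use that representative.

**Theorem 7.2.** *Assume (H0)–(H3). Every optimal control has a costate. So does every local minimizer of $J(t,x,\cdot)$ in $L^2(t,T;U)$ with finite cost. In particular,*

$$
-p_s=\mathcal Lp+f'(y)p+g_0'(y)\ \text{ in }Q_y,\qquad\partial_\nu p=0,\qquad-p\in\partial h_0(u)\ \text{ on }(t,T)\times\Gamma,
$$

*and $p(T)=\psi_0'(y(T))$ if $y(T)$ is not constant.*

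**Proof.** Apply Lemma 6.3 with $\ell(x',v)=K(v)$ for $x'=x$, and $\ell=+\infty$ otherwise. □

**Corollary 7.3.** *Let $(x,u)\in Z$ satisfy both of the following conditions:*

- *$y(s)\notin\mathcal E$ for almost every $s$, or $f$ and $g_0$ are $C^1$ near $\mathcal E$;*
- *$y(T)$ is not constant, or $\psi_0$ is $C^1$.*

*Then there is exactly one adjoint state, and $G(t,\cdot)$ is Fréchet differentiable at $(x,u)$ with gradient $(p(t),B^*p)$.*

**Proof.** An adjoint state exists by Lemma 6.2, and the hypotheses determine $\alpha,q,q_T$. By Lemma 6.3, proximal subgradients of $G(t,\cdot)$ at points $z_n\to(x,u)$ have the form $(p_n(t),B^*p_n)$. By Lemma 6.2 they converge strongly to $(p(t),B^*p)$. Now use (4). □

Under these hypotheses, (12) is exactly the condition $0\in G_u+\partial K(u)$, so no first-order information is lost in the regularization.

The rest of the section deals with trajectories that may reach a constant state.

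**Lemma 7.4.** *Every costate is continuous on $(t,T)\times\overline\Omega$. Its control is continuous on $(t,T)\times\Gamma$.*

**Proof.** Let $\mu$ be the sum of Lebesgue measure on $\Omega$ and surface measure on $\partial\Omega$. The kernel $k_s(\xi,\eta)$ of $e^{sA}$ is symmetric and continuous up to the boundary, and it satisfies a Gaussian upper bound [24, Chapter 3]. Thus, for $0<s\le T$,

$$
0\le k_s\le Cs^{-d/2},\qquad\int k_s(\xi,\eta)\,d\mu(\eta)\le Cs^{-1/2}.
$$

By Young's inequality for kernels, $w\mapsto\int k_s(\cdot,\eta)w(\eta)\,d\mu(\eta)$ has norm at most $Cs^{-3/4}$ from $L^r(\mu)$ to $L^\rho(\mu)$, provided $0\le1/r-1/\rho\le1/(2d)$.

By (5), (10) and (12), both $y$ and $p$ are locally bounded on $(t,T)$ with values in $V$, and hence in $L^2(\mu)$. The sources in their equations are $f(y)$ and $\alpha p+q$ in $\Omega$, and $u$ on $\Gamma$. All are bounded pointwise by $C(1+|y|+|p|)$.

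Apply (6) and (9) on compact subintervals of $(t,T)$. Since $s^{-3/4}$ is integrable, local boundedness of $y$ and $p$ in $L^r(\mu)$ implies local boundedness in $L^\rho(\mu)$. After finitely many steps we reach $\rho=\infty$.

The source in the equation for $p$ is now bounded, locally in time. Continuity of the kernel gives continuity of $p$, and (12) gives that of $u$. □

**Theorem 7.5.** *Assume (H0)–(H4), and let $x\notin\mathcal S$. Any two costates of the same control have the same value at time $t$.*

**Proof.** Let $p_1,p_2$ be costates of $u$, put $\delta=p_1-p_2$, and suppose that $\delta(t)\ne0$. Let $\tau$ be the first time at which $y$ belongs to $\mathcal E$, with $\tau=T$ if there is no such time. Since $x\notin\mathcal E$, we have $\tau>t$. By Definition 6.1,

$$
-\delta'=A\delta+f'(y)\delta\quad\text{on }(t,\tau).
$$

Put $\Sigma=(t,\tau)\times\Gamma$. By Lemma 3.1, $\delta$ does not vanish on any nonempty open subset of $\Sigma$. By Lemma 7.4, both $-p_1$ and $-p_2$ belong to $\partial h_0(u)$ at every point of $\Sigma$. Hence

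$$
u(s,\xi)\in N\quad\text{whenever }(s,\xi)\in\Sigma\text{ and }\delta(s,\xi)\ne0.\tag{13}
$$

*Claim 1. The control is independent of time on $(t,\tau)$.*

Suppose first that $\overline N$ is countable. By (13) and density, $u$ takes all its values on $\Sigma$ in $\overline N$. Each function $u(\cdot,\xi)$ is continuous and has countable range, so it is constant.

Suppose instead that $f$ is affine, with slope $\lambda$. Then $\delta(s)=e^{(\tau-s)(A+\lambda)}\delta(\tau)$ is analytic in $s<\tau$ with values in $C(\overline\Omega)$. The points $\xi\in\Gamma$ for which $\delta(\cdot,\xi)\not\equiv0$ are dense in $\Gamma$. For such $\xi$, the zeros of $\delta(\cdot,\xi)$ are countable. By (13), $u(\cdot,\xi)$ again has countable range and is constant. Continuity extends this to all $\xi\in\Gamma$.

We may thus write $u(s)=v\in U$ on $(t,\tau)$.

*Claim 2. The state $y(\tau)$ is constant.*

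Otherwise $\tau=T$, and condition 3 of Definition 6.1 gives $\delta(T)=0$. This implies $\delta(t)=0$.

*Claim 3. We have $v=0$.*

Put $\omega=\Lambda^{-1}Bv\in V$. On $(t,\tau)$, the function $z=y-\omega$ solves

$$
z'=Az+\omega+f(y).
$$

The source is bounded in $H$, so $z$ is locally Hölder continuous on $(t,\tau]$ with values in $H$. The source is then locally Hölder continuous too. Consequently $z(\tau)\in D(A)$; see [23, Section 4.3].

Constants belong to $D(A)$, so Claim 2 gives $\omega\in D(A)$. Thus $Bv=\Lambda\omega\in H$. But $Bv$ annihilates $C_c^\infty(\Omega)$, which is dense in $H$. Therefore $Bv=0$, and $v=0$.

To conclude, solve $k'=f(k)$ with $k(\tau)=y(\tau)$. By Claim 3, $w=y-k$ satisfies $w'=Aw+bw$ with $b$ bounded and $w(\tau)=0$. Lemma 3.1 shows that $x$ is constant. Moreover, (13) and Claim 3 give $0\in N$. Hence $x\in\mathcal S$, a contradiction. □

When $x\notin\mathcal S$ and $u$ is optimal, we denote this common initial value by $p_u(t)$.

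## 8. The value function and the HJB equation

For $t<T$, let

$$
P(t,x)=\{p(t):\ p\text{ is a costate of an optimal control for }(t,x)\}.
$$

This set is nonempty. By (10), it is bounded in $V$, uniformly for $t\le T'<T$ and bounded $x$. Subdifferentials of $W$ are always taken in the state variable.

**Lemma 8.1.** *Assume (H0)–(H3), and let $t<T$.*

*(i) Let $(t_n,x_n)\to(t,x)$, and let $p_n$ be costates of corresponding optimal controls. A subsequence converges, as in Lemma 6.2, to a costate of an optimal control for $(t,x)$. In particular, $P$ is upper semicontinuous with compact values in $V$.*

*(ii) $\partial_LW(t,x)\subset P(t,x)$.*

*(iii) If $O\subset H$ is open and convex, $x_1,x_2\in O$, and $\bar p\in V$, then*

$$
|W(t,x_1)-W(t,x_2)-\langle\bar p,x_1-x_2\rangle|\le|x_1-x_2|_{V'}\sup_{z\in O,\ \zeta\in P(t,z)}|\zeta-\bar p|_V.\tag{14}
$$

**Proof.** Part (i) follows from Theorem 4.2 and Lemma 6.2, because (12) passes to the limit.

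Let $\zeta\in\partial_PW(t,x)$, and let $u$ be optimal. For some $\kappa\geq 0$, the pair $(x,u)$ locally minimizes

$$
G(t,x',v)+K(v)-\langle\zeta,x'\rangle+\kappa|x'-x|_H^2.
$$

Lemma 6.3 gives a costate with $p(t)=\zeta$. Together with (i), this proves (ii). Part (iii) follows from (ii) and (4). □

If $P(t,x)$ is a singleton, (i) and (iii) show that $W(t,\cdot)$ is Fréchet differentiable at $x$. Its gradient is the element of $P(t,x)$.

**Theorem 8.2.** *Assume (H0)–(H4), and let $t<T$.*

*(i) If $x\notin\mathcal S$, then, as $z\to0$ in $H$,*

$$
W(t,x+z)=W(t,x)+\min_{u\text{ optimal}}\langle p_u(t),z\rangle+o(|z|_H).
$$

*In particular, $W(t,\cdot)$ is differentiable at $x$ if the optimal control is unique.*

*(ii) Let $(u,y)$ be an optimal pair starting from any $(t,x)$, and let $s\in(t,T)$. Suppose that $y(s)\notin\mathcal S$ and that $u(s,\xi)\notin\overline N$ for some $\xi\in\Gamma$. Then $W(s,\cdot)$ is differentiable at $y(s)$.*

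**Proof.** (i) By Theorem 7.5, $P(t,x)$ is the set of the vectors $p_u(t)$. The lower bound follows from (4) and Lemma 8.1(i)–(ii).

For the upper bound, fix an optimal $u$ and define

$$
\widetilde W(x')=\min_v\big\{J(t,x',v)+\tfrac12\|v-u\|^2\big\}.
$$

As in Theorem 4.2, the minimum exists and $\widetilde W$ is locally Lipschitz. Also $\widetilde W\ge W(t,\cdot)$, with equality at $x$.

Let $x_n\to x$ and $\zeta_n\in\partial_P\widetilde W(x_n)$, and let $u_n$ be corresponding minimizers. Since

$$
\tfrac12\|u_n-u\|^2\le J(t,x_n,u)-W(t,x_n)\to0,
$$

we have $u_n\to u$. Lemma 6.3 gives adjoint states with

$$
p_n(t)=\zeta_n,\qquad-B^*p_n-(u_n-u)\in\partial K(u_n).
$$

By Lemma 6.2, every subsequence has a further subsequence converging to a costate of $u$. Theorem 7.5 then gives $\zeta_n\to p_u(t)$. By (4), $\widetilde W$ is differentiable at $x$ with this gradient. Therefore

$$
W(t,x+z)\le W(t,x)+\langle p_u(t),z\rangle+o(|z|_H).
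$$

Apply this to the points of a finite $\varepsilon$-net of the compact set $P(t,x)$, and let $\varepsilon\to0$.

(ii) Let $u_1,u_2$ be optimal for $(s,y(s))$. Concatenating them with $u|_{(t,s)}$ gives two optimal controls for $(t,x)$. Let $p_1,p_2$ be costates of these controls. Their restrictions to $[s,T]$ are costates of $u_1,u_2$, so $p_i(s)=p_{u_i}(s)$.

On a short interval ending at $s$, the state stays outside $\mathcal E$, and $u\notin N$ near $\xi$. On that interval, $p_1-p_2$ solves the homogeneous adjoint equation and vanishes on an open part of the boundary. Lemma 3.1 gives $p_1(s)=p_2(s)$. Thus $P(s,y(s))$ is a singleton. □

**Lemma 8.3.** *Let $t<T$ and $x\in V$, and suppose that $P(t,x)=\{\bar p\}$. Then $W_t(t,x)$ exists, as a one-sided derivative if $t=0$, and*

$$
W_t(t,x)+\langle Ax+f(x),\bar p\rangle+g(x)-\mathcal H(-B^*\bar p)=0.\tag{15}
$$

**Proof.** Let $t_n<s_n$ both tend to $t$. Let $(u_n,y_n)$ be optimal for $(t_n,x)$, with costates $p_n$. Put $v=\mathcal H'(-B^*\bar p)$.

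By Lemma 8.1(i), $p_n\to\bar p$ in $V$, uniformly on $[t_n,s_n]$. By (12) and (7), $u_n\to v$ in $U$ and $h(u_n)\to h(v)$, uniformly on these intervals. Since $x\in V$ and $1/2+\gamma<1$, formulas (5) and (6) also give $y_n\to x$ uniformly in $V$. Integrating the state equation yields

$$
\frac{y_n(s_n)-x}{s_n-t_n}\to Ax+f(x)+Bv\quad\text{in }V'.
$$

Bellman's principle gives

$$
W(t_n,x)-W(s_n,x)=\int_{t_n}^{s_n}[g(y_n)+h(u_n)]\,d\sigma+W(s_n,y_n(s_n))-W(s_n,x).
$$

Divide by $s_n-t_n$. By (14) and the upper semicontinuity of $P$, the quotient tends to

$$
g(x)+h(v)+\langle Ax+f(x)+Bv,\bar p\rangle.
$$

Finally, (7) gives $h(v)+\langle v,B^*\bar p\rangle=-\mathcal H(-B^*\bar p)$. □

We can now prove the main result.

**Theorem 8.4.** *Assume (H0)–(H3), with $f$ affine and $g_0,\psi_0$ convex.*

*(i) For every $t<T$, the function $W(t,\cdot)$ is Fréchet differentiable on $H\setminus\mathcal S$. The map*

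$$
W_x:[0,T)\times(H\setminus\mathcal S)\to V
$$

*is continuous.*

*(ii) $W$ is of class $C^1$ on $[0,T)\times(V\setminus\mathcal S)$, with the topology of $\mathbb R\times V$. It satisfies the HJB equation (3) at every point of this set, and it attains the final datum continuously.*

**Proof.** The optimal control is unique by Theorem 4.2, and (H4) holds. By Theorem 7.5, $P(t,x)$ is a singleton for $x\notin\mathcal S$. Lemma 8.1 gives (i).

Lemma 8.3 gives the equation. By (i) and (15), $W_t$ is continuous on $[0,T)\times(V\setminus\mathcal S)$. Both partial derivatives are therefore continuous there. Continuity at time $T$ is part of Theorem 4.2. □

## 9. Optimal feedback

For $s<T$ and any $x\in H$, define

$$
F(s,x)=\{\mathcal H'(-B^*\zeta):\ \zeta\in\partial_LW(s,x)\}.
$$

**Theorem 9.1.** *Assume (H0)–(H3). A control $u\in L^2(t,T;U)$ is optimal if and only if*

$$
u(s)\in F(s,y(s))\quad\text{for a.e. }s\in(t,T).\tag{16}
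$$

*In the convex case, $F$ is single-valued and continuous from $[0,T)\times H$ to $U$. For $x\notin\mathcal S$ it is given by*

$$
F(s,x)=\mathcal H_0'\big(-W_x(s,x)|_\Gamma\big).
$$

*For every initial datum, the closed-loop equation $y'=Ay+f(y)+BF(s,y)$ then has exactly one solution $y\in C([t,T];H)$ with $F(\cdot,y)\in L^2(t,T;U)$. This solution is the optimal trajectory.*

**Proof.** *Necessity.* Let $u$ be optimal and $s\in(t,T)$. By Lemma 8.1(ii), each element of $F(s,y(s))$ is the initial value of an optimal control $v$ for $(s,y(s))$. The concatenation of $u$ and $v$ is optimal, so it has a continuous representative. Hence $v(s)=u(s)$, and $F(s,y(s))=\{u(s)\}$.

*Sufficiency.* Fix $T'\in(t,T)$. For each $s<T'$ at which (16) holds, choose an optimal pair $(u^s,y^s)$ for $(s,y(s))$ with $u^s(s)=u(s)$. By (7), (10) and (12), the functions $u^s$ and $h(u^s)$ are continuous on $[s,T']$ and bounded uniformly in $s$. In particular, $u$ and $h(u)$ are essentially bounded on $(t,T')$. The function $\Phi_u$ of (8) is therefore finite and continuous on $[t,T']$.

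For $s<s'\le T'$, Bellman's principle gives

$$
\Phi_u(s')-\Phi_u(s)=W(s',y(s'))-W(s',y^s(s'))+\int_s^{s'}[g(y)-g(y^s)+h(u)-h(u^s)]\,d\sigma.
$$

The semigroup is bounded on $V'$, so (6) implies

$$
|y(s')-y^s(s')|_{V'}\le C\int_s^{s'}\big(|y-y^s|_H+|u-u^s|_U\big)\,d\sigma.
$$

Using (14) with $\bar p=0$, we obtain

$$
|\Phi_u(s')-\Phi_u(s)|\le C\int_s^{s'}\big(|y-y^s|_H+|u-u^s|_U+|h(u)-h(u^s)|\big)\,d\sigma.
$$

The integrand is uniformly bounded, so $\Phi_u$ is Lipschitz on $[t,T']$. If $s$ is also a Lebesgue point of $u$ and $h(u)$, the right-hand side is $o(s'-s)$. Thus $\Phi_u'=0$ almost everywhere, and $\Phi_u$ is constant. Letting $T'\to T$ gives $J(t,x,u)=W(t,x)$.

In the convex case, $F(s,x)$ is the initial value of the unique optimal control. Its continuity follows from Lemma 8.1(i), and the formula follows from Theorem 8.4. The last assertion follows from (16) and uniqueness of the optimal control. □

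## 10. Sharpness

In this section $\mathcal L=\Delta$ and $f(r)=c^2r$ with $c\ne0$, as in [13]. We use the following identity. If $-p'=(A+c^2)p+q$, then every trajectory satisfies

$$
\int_t^T\langle q,y\rangle\,ds+\langle p(T),y(T)\rangle=\langle p(t),x\rangle+\int_t^T\langle B^*p,u\rangle\,ds.\tag{17}
$$

**Proposition 10.1.** *Let $g_0(r)=|r|$, $\psi_0=0$ and $h_0(v)=v^2/2$, and fix $t<T$. Then $W(t,\cdot)$ fails to be differentiable at exactly one point, namely $x=0$. Its gradient is not Hölder continuous, with any exponent, on any nonempty open subset of $H\setminus\{0\}$.*

**Proof.** Differentiability for $x\ne0$ is Theorem 8.4. For $\varphi\in C_c^\infty(\Omega)$, put

$$
p(s)=(T-s)\varphi,\qquad q(s)=\varphi-(T-s)(\Delta+c^2)\varphi.\tag{18}
$$

If $\varphi$ is small in $C^2$, then $|q|\le1$, and (17) gives $W(t,x)\ge(T-t)\langle\varphi,x\rangle$. The same holds for $-\varphi$. Since $W(t,0)=0$, the origin is singular.

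Now let $x$ vanish on a ball $D\Subset\Omega$. Such functions are dense in $H$. For small $\varepsilon>0$, let $(u_\pm,y_\pm)$ be optimal for the initial states $x\pm\varepsilon$. Using $(u_++u_-)/2$ as a control for $x$, we find

$$
W(t,x+\varepsilon)+W(t,x-\varepsilon)-2W(t,x)\ge\int_t^T\!\!\int_\Omega\big(|y_+|+|y_-|-|y_++y_-|\big).\tag{19}
$$

The functions $w_\pm=y_\pm\mp\varepsilon e^{c^2(s-t)}$ are bounded in $L^2$ uniformly in $\varepsilon$, and they vanish on $D$ at time $t$. Extended by zero to earlier times, they solve $w_s=\Delta w+c^2w$ in $(t-1,T)\times D$. On a smaller ball $D'$, interior derivative estimates and Taylor's formula give

$$
|w_\pm(s,\xi)|\le C_m(s-t)^m\qquad\text{for }t\le s\le(t+T)/2\text{ and every }m\ge1.
$$

For $s-t\le(\varepsilon/(2C_m))^{1/m}$ we thus have $y_+\ge\varepsilon/2$ and $y_-\le-\varepsilon/2$ on $D'$. The integrand in (19) is at least $\varepsilon$ there, and is nonnegative elsewhere. Hence the left-hand side of (19) is at least $c_m\varepsilon^{1+1/m}$ for small $\varepsilon$, with $c_m>0$.

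A gradient that is $\beta$-Hölder near $x$ would make it $O(\varepsilon^{1+\beta})$. Taking $m>1/\beta$ gives a contradiction. □

**Remark 10.2.** When $0\in N$, any given constant state $k$ can be singular at a given time $t$. Take

$$
h_0(v)=|v|+v^2/2,\qquad g_0=0,\qquad\psi_0(r)=|r-ke^{c^2(T-t)}|.
$$

Then $W(t,k)=0$. For small $|\lambda|$, identity (17) with $p(s)=\lambda e^{c^2(T-s)}$ gives $W(t,x)\ge\langle p(t),x-k\rangle$. So the distinction in the definition of $\mathcal S$ is needed.

**Remark 10.3.** The integral form of the state cost is also needed. Let $Y$ be the span of finitely many eigenfunctions of $A$. Take $g(x)=\operatorname{dist}(x,Y)$, $\phi_0=0$ and $h_0(v)=v^2/2$. Then $W(t,\cdot)=0$ on $Y$.

Choose a small nonzero $\varphi\in C_c^\infty(\Omega)\cap Y^\perp$. In (18) we then have $q(s)\in Y^\perp$ and $|q(s)|_H\le1$. By (17), $W(t,x)\ge(T-t)|\langle\varphi,x\rangle|$, so every point of $Y$ is singular. Theorem 8.4 therefore does not extend to all the abstract convex costs of [13].
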